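\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\title{Global Superlinear Convergence of Chart-Restarted BFGS\\ on Matrix Manifolds}
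\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the chart-restarted BFGS method of Tian, Hu, Yao, and Li for
optimization on matrix manifolds. Its known superlinear rate requires a chart
centered near a nondegenerate minimizer. We remove this requirement for
Morse--Bott objectives with a compact sublevel set. With a large enough
step-size cap, the method restarts only finitely often from every starting
point. If the cap is finite and the restart radius is small enough, every run
terminates at a critical point or converges to one $q$-superlinearly, and it
reaches gradient norm $\tau$ in $O(\log(1/\tau))$ steps. Global superlinear
convergence also holds for an arbitrary radius and uncapped steps once a
conditioning test is added to the restart rule. No secant pair is altered, and
the Hessian at the limit may be singular or indefinite. The proof rests on a
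monotonicity property of BFGS on indefinite quadratics. A planar example shows
that, without the added test, neither the finite cap nor the restriction on the
radius can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\M$ be a $d$-dimensional Riemannian manifold and let $f\in C^2(\M)$. We are
concerned with the problem
\begin{equation}\label{eq:P}
 \min_{x\in\M}f(x).\tag{P}
\end{equation}
Typical examples are eigenvalue, subspace, and alignment problems on Stiefel and
Grassmann manifolds~\cite{AMS}. These problems are nonconvex. The topology of
the manifold often forces saddle points, and symmetries often produce continua
of critical points. A convergence theorem that allows an arbitrary starting
point has to deal with both.

Tian, Hu, Yao, and Li~\cite{THYL} solve \eqref{eq:P} by running Euclidean BFGS
on a pullback $h=f\circ G_x$, where $G_x$ is a chart centered at $x$. When the
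coordinates leave a ball of radius $R$, they recenter the chart and discard the
BFGS matrix, in the spirit of dynamic trivializations~\cite{Lezcano}. We give a
global convergence theory for the full-memory version of this method.

\subsection{Literature Review}
The main theorem of~\cite{THYL} is local. If a chart is centered close enough to
a critical point $x^\star$ with $\Hess f(x^\star)\succ0$, then no further radius
restart occurs, and the iterates either terminate at $x^\star$ or converge to it
$q$-superlinearly~\cite[Theorem 3.11]{THYL}. The latter means that
\[
 \dist(x_{j+1},x^\star)=o\bigl(\dist(x_j,x^\star)\bigr).
\]
For a general starting point, \cite[Theorem 3.7]{THYL} shows that the gradients
at the chart centers tend to zero if there are infinitely many restarts. These
results do not show that the restarts stop. They also give no conclusion about a
last chart that is not centered near a nondegenerate minimizer.

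The Euclidean theory has a similar boundary. Local superlinear convergence at a
nondegenerate minimizer is classical~\cite{BDM,DM}, and so is global convergence
under convexity~\cite{Powell76,BN}. Explicit rates for strongly convex functions
are given in~\cite{RN,JJM}, and Riemannian extensions in~\cite{RW,HGA}. Without
convexity, BFGS with a Wolfe line search can fail to approach any stationary
point~\cite{Powell84,Dai02,Mascarenhas,Dai13,Diao}. Cautious updates, modified
secant pairs, and interleaved gradient steps restore global
stationarity~\cite{LF,HAG,Yang,STP}. Where these works prove a superlinear rate
for BFGS, they do so at a limit with positive-definite Hessian.

Fast rates at other critical points are known for methods that use more
information. Rebjock and Boumal~\cite{RB} analyze regularized Newton methods at
nonisolated minimizers under the Morse--Bott condition, which we also adopt.
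Yin, Zhang, and Zhang~\cite{YZZ} prove $q$-superlinear convergence to a
nondegenerate saddle for a hybrid method. It combines exact eigenpairs and a
Newton correction on the unstable subspace with projected BFGS on the stable
subspace. In our setting no such splitting is available to the algorithm, and we
must control the ordinary BFGS matrix while the Hessian is indefinite.

\subsection{Contribution}
The paper makes three contributions.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item We replace the local theorem of~\cite{THYL} by a global one for Morse--Bott
objectives (Theorem~\ref{thm:global}). Under the line-search hypotheses
of~\cite{THYL}, the restarts stop for every $R$, and for small $R$ every infinite
run converges $q$-superlinearly. Nothing is assumed about the starting point, the
BFGS matrices, or the type of the limit. We also allow bounded line searches that
fail to find a Wolfe step. With one extra restart test, the result holds for
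every $R$ and without a bound on the steps.
\item We analyze BFGS near saddle points. On an indefinite quadratic, a weighted
norm of the negative spectral component of the gradient never decreases
(Lemma~\ref{lem:monotone}). It follows that, near any Morse--Bott critical point,
the BFGS matrices stay bounded and every infinite run of bounded Wolfe steps
converges $q$-superlinearly (Lemma~\ref{lem:local}). To our knowledge this is new
even at a nondegenerate saddle.
\item We construct a smooth Morse function on which BFGS fails inside arbitrarily
small neighborhoods of a saddle (Proposition~\ref{prop:example}). Hence the radius
test alone cannot give a global theorem for all radii and step bounds.
\end{itemize}

Section~\ref{sec:prelim} states the assumptions and introduces the spectral
quantities. Section~\ref{sec:alg} presents the algorithm and its analysis,
Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conc}
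concludes. The local stability argument is in Appendix~\ref{app:local}.

\section{Preliminaries}\label{sec:prelim}
Coordinate vectors carry the Euclidean norm and matrices the spectral norm. We
write $\Ball_r$ for the open ball of radius $r$ about $0\in\R^d$. For $K\ge1$ let
\[
 \cH_K=\{H=H^\top:K^{-1}I\preceq H\preceq KI\},
\]
and let $\cH_\infty$ be the set of all positive-definite matrices.

\subsection{Charts and pullbacks}
A \emph{chart} is a $C^2$ diffeomorphism $G$ from $\R^d$ onto an open subset of
$\M$ such that $h=f\circ G$ has a locally Lipschitz Hessian. Its center is $G(0)$.
A family of charts is \emph{uniform} if there are $r_0,L_0>0$ such that, for every
member and on $\Ball_{r_0}$, the singular values of $dG_y$ lie in $[1/L_0,L_0]$
and $\nabla^2h$ is bounded by $L_0$ and $L_0$-Lipschitz.

\begin{assumption}\label{ass:global}
The starting point lies in a compact sublevel set $S=\{x\in\M:f(x)\le\bar f\}$.
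The algorithm uses a uniform family of charts $G_x$, $x\in S$, with $G_x(0)=x$.
\end{assumption}

\begin{assumption}[Morse--Bott condition]\label{ass:mb}
Each critical point in $S$ has a neighborhood in which the critical set of $f$ is
a $C^1$ submanifold whose tangent space at every point is the kernel of $\Hess f$.
\end{assumption}

\begin{remark}
The Stiefel and Grassmann charts of~\cite[Section 2.3]{THYL} are isometric
translates of one smooth map. They satisfy Assumption~\ref{ass:global} with $S=\M$
whenever $f\in C^3$. Assumption~\ref{ass:mb} holds for Morse functions, hence for
generic objectives. It also holds for $f(X)=-\tr(X^\top AX)$ on the Grassmann
manifold, for every symmetric $A$. Indeed, the critical set is a disjoint union of
products of Grassmannians of the eigenspaces of $A$. The Hessian eigenvalues are
$2(a_i-a_k)$, where $a_i$ and $a_k$ are eigenvalues of $A$ on the subspace and on
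its complement. The kernel therefore consists of the rotations within eigenspaces.
The Stiefel version follows by composing with the quotient map, a submersion.
\end{remark}

The local analysis uses only the following properties of the pullbacks.
\begin{definition}\label{def:class}
The class $\cF(r,L,\mu)$ consists of the functions $h\in C^1(\R^d)$ that are $C^2$
on $\Ball_r$ and satisfy the following.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item On $\Ball_r$, the Hessian is bounded by $L$ and is $L$-Lipschitz.
\item All stationary points in $\Ball_r$ have the same value $h^\star$. At each of
them, the nonzero Hessian eigenvalues have modulus at least $\mu$.
\item If $y\in\Ball_{r/2}$ and $\norm{\nabla h(y)}\le1/L$, there is a stationary
point $\bar y\in\Ball_r$ with $\norm{y-\bar y}\le L\norm{\nabla h(y)}$.
\end{enumerate}
\end{definition}

\begin{lemma}[Uniform constants]\label{lem:uniform}
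Let $S$ be compact and let Assumption~\ref{ass:mb} hold. Then $f$ has finitely many
critical values on $S$. The pullbacks by any uniform family of charts centered in
$S$ lie in a single class $\cF(r,L,\mu)$ with $r\le r_0$.
\end{lemma}
\begin{proof}
Let $\cC$ be the compact set of critical points in $S$. Near each point of $\cC$,
the function $f$ is constant on the critical set, so all nearby critical points
belong to $\cC$. Thus $\cC$ is a finite disjoint union of compact connected
submanifolds, and $S$ has a compact neighborhood $V$ with no other critical
points. On each component of $\cC$, both $f$ and the rank of $\Hess f$ are
constant. The nonzero Hessian eigenvalues on $\cC$ therefore have modulus at least
some $\mu_0>0$.

If $x$ is close to $\cC$ and $\bar x\in\cC$ is a nearest point, then
$x=\exp_{\bar x}v$ with $v\perp\ker\Hess f(\bar x)$. Taylor's formula gives
$\norm{\grad f(x)}\ge\mu_0\norm v/2$. Shrinking $V$ if necessary, compactness gives
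$\kappa$ with $\dist(x,\cC)\le\kappa\norm{\grad f(x)}$ on $V$.

Choose $r\le r_0$ so that each Riemannian ball of radius $L_0r$ centered in $S$
lies in $V$ and meets at most one component of $\cC$. Then (F1) holds for
$L\ge L_0$. At a stationary point, $\nabla^2h=dG^*\circ\Hess f\circ dG$, which gives
(F2) with $\mu=\mu_0/L_0^2$. Finally, a curve that starts in $G(\Ball_{r/2})$ and has
length less than $r/(2L_0)$ stays in $G(\Ball_r)$, and its preimage is at most $L_0$
times as long. A shortest curve from $G(y)$ to $\cC$ has length at most
$\kappa L_0\norm{\nabla h(y)}$. This gives (F3) for large $L$.
\end{proof}

\subsection{Spectral quantities}\label{ssec:spectral}
Let $A$ be symmetric, let $H\succ0$, and put $B=H^{-1}$ and $T=H^{1/2}AH^{1/2}$.
The matrix $HA$ is similar to $T$. Its eigenvectors satisfy $Ae=\lambda Be$, and
distinct eigenspaces are orthogonal for both $A$ and $B$. Let $E^+$, $E^0=\ker A$,
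and $E^-$ be the sums of the eigenspaces with positive, zero, and negative
eigenvalues. Their dimensions do not depend on $H$.

For $g\in\R^d$, decompose $Hg=\sum_\lambda v_\lambda$ along the eigenspaces and set
$w_\lambda=v_\lambda^\top Bv_\lambda=g^\top v_\lambda$. Then
$\sum_\lambda w_\lambda=g^\top Hg$. We define $\nu(A,H,g)\ge0$, the size of the
negative component of $g$, by
\begin{equation}\label{eq:nu}
 \nu(A,H,g)^2=\sum_{\lambda<0}\frac{w_\lambda}{|\lambda|}
 =\max_{e\in E^-}\bigl(2g^\top e+e^\top Ae\bigr).
\end{equation}
Expanding $u$ in the eigenspaces shows that
\begin{equation}\label{eq:value}
 g=Au\quad\Longrightarrow\quad
 u^\top Au=\sum_{\lambda>0}\frac{w_\lambda}{\lambda}-\nu(A,H,g)^2.
\end{equation}
Let $m(A,H)$ be the minimum of $1$ and the positive eigenvalues of $HA$. Let
$Q(A,H)$ be the matrix that agrees with $A$ on $E^+$ and with $B$ on
$E^0\oplus E^-$. It will replace the Hessian as the reference matrix for BFGS.

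These objects can be written as
\[
 \nu=\norm{\chi(T)H^{1/2}g},\qquad 1/m=\norm{\psi(T)},\qquad
 Q=H^{-1/2}\varphi(T)H^{-1/2}.
\]
Here $\chi(t)=|t|^{-1/2}$ for $t<0$ and $\chi(t)=0$ otherwise. For $t>0$ we set
$\psi(t)=\max\{1,1/t\}$ and $\varphi(t)=t$, and for $t\le0$ we set
$\psi(t)=\varphi(t)=1$. In particular, $Q\succ0$. Let $\cA$ be the compact set of
symmetric matrices whose nonzero eigenvalues have modulus in $[\mu,L]$.

\begin{lemma}\label{lem:lip}
For $K<\infty$, the functions $\chi(T)H^{1/2}$, $1/m$, and $Q$ of $(A,H)$ are
bounded and Lipschitz on $\cA\times\cH_K$.
\end{lemma}
\begin{proof}
By Ostrowski's theorem~\cite[Theorem 4.5.9]{HJ}, each ordered eigenvalue of $T$ is
the corresponding eigenvalue of $A$ times a number in
$[\lambda_{\min}(H),\lambda_{\max}(H)]$. So the spectrum of $T$ lies in
$\{0\}\cup\{t:\mu/K\le|t|\le LK\}$, where $\chi,\psi,\varphi$ are bounded and
Lipschitz. For eigenpairs $(t,u)$ of $T$ and $(t',u')$ of $T'$, we have
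$u^\top(\varphi(T)-\varphi(T'))u'=(\varphi(t)-\varphi(t'))u^\top u'$. Summing squares
gives $\norm{\varphi(T)-\varphi(T')}_F\le\operatorname{Lip}(\varphi)\norm{T-T'}_F$,
and likewise for $\chi$ and $\psi$. Finally, $H^{\pm1/2}$ are Lipschitz on $\cH_K$.
\end{proof}

\section{Algorithm and convergence analysis}\label{sec:alg}
We first specify the algorithm. We then study BFGS on indefinite quadratics,
transfer the conclusions to a neighborhood of the critical set, and prove the
global theorem.

\subsection{Chart Restart BFGS}
Within a chart, write
\[
 g_j=\nabla h(y_j),\quad p_j=-H_jg_j,\quad s_j=y_{j+1}-y_j=\alpha_jp_j,\quad
 z_j=g_{j+1}-g_j.
\]
For $s^\top z>0$, the BFGS update $H_+=\cU(H,s,z)$ and its inverse are
\begin{equation}\label{eq:bfgs}
 H_+=\Bigl(I-\frac{sz^\top}{s^\top z}\Bigr)H\Bigl(I-\frac{zs^\top}{s^\top z}\Bigr)
 +\frac{ss^\top}{s^\top z},\qquad
 B_+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{zz^\top}{s^\top z}.
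\end{equation}
They are positive definite, and $\det H_+=\det H\cdot s^\top Bs/s^\top z$.

Fix $0<c_1<1/2$, $c_1<c_2<1$, and a cap $\bar\alpha\in[1,\infty]$. A \emph{Wolfe
step} satisfies
\begin{align}
 h(y_j+\alpha p_j)&\le h(y_j)+c_1\alpha g_j^\top p_j,\label{eq:armijo}\\
 \nabla h(y_j+\alpha p_j)^\top p_j&\ge c_2g_j^\top p_j.\label{eq:curv}
\end{align}
A \emph{capped step} has $\alpha=\bar\alpha<\infty$ and satisfies \eqref{eq:armijo}
but not \eqref{eq:curv}. The line search returns $\alpha=1$ whenever this is a Wolfe
step. Otherwise it may return any Wolfe step with $0<\alpha\le\bar\alpha$, or a
capped step.

Such a step always exists. If \eqref{eq:armijo} fails at some finite
$\alpha'\le\bar\alpha$, then a minimizer of $h(y_j+\alpha p_j)-c_1\alpha g_j^\top p_j$
on $[0,\alpha']$ is interior and is a Wolfe step. If it never fails, then
$\bar\alpha<\infty$ because $f$ is bounded below, and $\alpha=\bar\alpha$ can be
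returned.

\begin{algorithm}[ht]
\caption{Chart Restart BFGS with full memory and infinite horizon}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in S$, radius $0<R<\infty$, check period $\ell\ge1$, scale bounds
$0<\underline\gamma\le\bar\gamma$, thresholds $K_k\in[1,\infty]$ with $K_k\to\infty$
\For{$k=0,1,\ldots$}
 \State Set $h=f\circ G_{x_k}$, $y_0=0$, and $H_0=\gamma_kI$ with any
 $\gamma_k\in[\underline\gamma,\bar\gamma]$
 \For{$j=0,1,\ldots$}
  \State If $g_j=0$, \Return $G_{x_k}(y_j)$
  \State Obtain $y_{j+1}$ from the line search; if the step is capped, leave the chart
  \State $H_{j+1}=\cU(H_j,s_j,z_j)$
  \If{$\ell$ divides $j+1$}
   \State If $\norm{y_{j+1}}\ge R$, leave the chart \Comment{radius test}
   \State If $H_{j+1}\notin\cH_{K_k}$, leave the chart \Comment{optional matrix test}
  \EndIf
 \EndFor
 \State $x_{k+1}=G_{x_k}(y_{j+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

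The setting of~\cite[Section 3.3]{THYL} is Algorithm~\ref{alg:main} with
$K_k\equiv\infty$ and $\bar\alpha<\infty$, under the hypothesis that no capped step
occurs. We write $g_{k,0}$ for the gradient at the origin of the $k$th chart. The
following is a quantitative form of the first-step argument
in~\cite[Theorem 3.7]{THYL}.

\begin{lemma}[Decrease in the first step]\label{lem:first}
For a uniform family of charts centered in $S$ and matrices
$\underline\gamma I\preceq H_0\preceq\bar\gamma I$, there is $a>0$ such that every
first step satisfies $h(0)-h(y_1)\ge a\norm{g_0}^2$.
\end{lemma}
\begin{proof}
We have $-g_0^\top s_0\ge(\underline\gamma/\bar\gamma)\norm{g_0}\norm{s_0}$. By
\eqref{eq:armijo}, it suffices to bound $\norm{s_0}/\norm{g_0}$ from below. For a
capped step this ratio is at least $\underline\gamma$. If $\norm{s_0}\ge r_0$, we use
$\norm{g_0}\le L_0\max_S\norm{\grad f}$. For a Wolfe step with $\norm{s_0}<r_0$, we
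use $L_0\norm{s_0}^2\ge s_0^\top z_0\ge(1-c_2)|g_0^\top s_0|$.
\end{proof}

\subsection{BFGS on indefinite quadratics}
Part (2) of the next lemma is the key observation. Its proof uses the secular
equation of a rank-one modification, as in~\cite{Golub}. Part (1) extends a
familiar property of the convex case~\cite{Fletcher}.

\begin{lemma}[Monotonicity of the negative component]\label{lem:monotone}
Let $A$ be symmetric, $H\succ0$, $z=As$, $s^\top z>0$, and $H_+=\cU(H,s,z)$.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item If $0<m\le1\le M$ and the positive eigenvalues of $HA$ lie in $[m,M]$, then so
do those of $H_+A$.
\item If $s=-\alpha Hg$ with $\alpha>0$, then $\nu(A,H_+,g+z)\ge\nu(A,H,g)$.
\item If $s\in E^+$, then $Q(A,H_+)=Q(A,H)$ and $z=Q(A,H)s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The hypothesis is equivalent to $A\preceq MB$ and $AHA\succeq mA$. Write any
vector as $v=u+ts$ with $u^\top As=0$, so that $v^\top Av=u^\top Au+t^2s^\top As$.
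By \eqref{eq:bfgs},
\begin{align*}
 v^\top B_+v&=\min_{\sigma\in\R}(u+\sigma s)^\top B(u+\sigma s)+t^2s^\top As
 \ge M^{-1}u^\top Au+t^2s^\top As\ge M^{-1}v^\top Av,\\
 v^\top AH_+Av&=u^\top AHAu+t^2s^\top As\ge m\,v^\top Av.
\end{align*}

(2) In this proof, sums run over the distinct eigenvalues of $HA$ with
$w_\lambda>0$. Let $\lambda_1<\dots<\lambda_q$ be the negative ones. If there are
none, the claim is trivial. Put
\[
 F(t)=\sum_\lambda\frac{\lambda w_\lambda}{\lambda-t}
 =g^\top Hg+t\sum_\lambda\frac{w_\lambda}{\lambda-t}.
\]
Since $\sum_\lambda\lambda w_\lambda=s^\top As/\alpha^2>0$, we have $F(t)>0$ for all
sufficiently negative $t$. Also $F(t)\to-\infty$ as $t\uparrow\lambda_i$, and
$F(t)\to+\infty$ as $t\downarrow\lambda_i$. Hence $F$ has zeros $t_i$ with
\[
 t_1<\lambda_1<t_2<\lambda_2<\dots<t_q<\lambda_q<0.
\]
The vectors $e_i=\sum_\lambda v_\lambda/(\lambda-t_i)$ satisfy
\[
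 (A-t_iB)e_i=g,\qquad z^\top e_i=-\alpha F(t_i)=0,\qquad t_i\,g^\top e_i=-g^\top Hg.
\]
Because $B_+=B-gg^\top/g^\top Hg+zz^\top/s^\top z$, it follows that
$B_+e_i=Be_i+g/t_i=Ae_i/t_i$. Thus $e_i$ is an eigenvector of $H_+A$ with negative
eigenvalue $t_i$.

Now define
\[
 \Pi(t)=\prod_{i=1}^q\frac{1-t/\lambda_i}{1-t/t_i},\qquad c(t)=\frac{\Pi(t)-1}{t}.
\]
The rational function $c$ is regular at $0$, vanishes at infinity, and has only
simple poles at the $t_i$. It is therefore a linear combination of the functions
$1/(t-t_i)$. So $e=\sum_\lambda c(\lambda)v_\lambda$ lies in the span of the $e_i$.
In particular, $e$ belongs to the negative subspace of $H_+A$ and $z^\top e=0$.
We have $c(\lambda_i)=1/|\lambda_i|$. Moreover $c\ge0$ on $[0,\infty)$, because
$|\lambda_i|<|t_i|$ implies $\Pi\ge1$ there. By \eqref{eq:nu},
\[
 \nu(A,H_+,g+z)^2\ge2g^\top e+e^\top Ae
 =\sum_\lambda\bigl(2c(\lambda)+\lambda c(\lambda)^2\bigr)w_\lambda
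 \ge\sum_{\lambda<0}\frac{w_\lambda}{|\lambda|}.
\]

(3) For $e\in W=E^0\oplus E^-$ we have $s^\top Be=z^\top e=0$, so $B_+e=Be$. By
dimension, $W$ is also the nonpositive subspace of $H_+A$. The positive subspace is
then $(B_+W)^\perp=(BW)^\perp=E^+$. Both claims follow from the definition of $Q$.
\end{proof}

On a quadratic with Hessian $A$, the Wolfe conditions read
\begin{equation}\label{eq:quadwolfe}
 (1-c_2)|g_j^\top s_j|\le s_j^\top As_j\le2(1-c_1)|g_j^\top s_j|.
\end{equation}
A nonzero negative component eventually makes them impossible to satisfy.

\begin{lemma}[Finiteness of quadratic runs]\label{lem:finite}
Let $g_0\in\range A$, $H_0\succ0$, and $\nu(A,H_0,g_0)>0$. There is no infinite
sequence
\[
 s_j=-\alpha_jH_jg_j,\qquad g_{j+1}=g_j+As_j,\qquad H_{j+1}=\cU(H_j,s_j,As_j)
\]
with $\alpha_j>0$ that satisfies \eqref{eq:quadwolfe} for all $j$.
\end{lemma}
\begin{proof}
Suppose there is one. By Lemma~\ref{lem:monotone}, the positive eigenvalues of all
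$H_jA$ lie in a fixed interval $[m,M]$, and
$\nu(A,H_j,g_j)\ge\nu_0:=\nu(A,H_0,g_0)$. In particular $g_j\ne0$. Put
$\Gamma_j=g_j^\top H_jg_j$ and $\phi_j=\frac12g_j^\top A^\dagger g_j$, where
$A^\dagger$ is the pseudoinverse. From $s_j^\top As_j\le M\alpha_j^2\Gamma_j$ and
\eqref{eq:quadwolfe} we get $\alpha_j\ge(1-c_2)/M$. Therefore
\[
 \phi_{j+1}-\phi_j=g_j^\top s_j+\tfrac12s_j^\top As_j\le-c_1(1-c_2)\Gamma_j/M.
\]
By \eqref{eq:value}, $2\phi_j\le\Gamma_j/m-\nu_0^2$. So $\Gamma_j\ge m\nu_0^2$ as long
as $\phi_j\ge0$, and hence $\phi_j<0$ for all large $j$.

Let the columns of $V$ be an orthonormal basis of $\range A$. Put
$\tilde A=V^\top AV$, $\tilde H_j=V^\top H_jV$, $\tilde g_j=V^\top g_j$, and
$\tilde s_j=V^\top s_j$. Since $g_j$ and $As_j$ lie in $\range A$, we have
$\tilde s_j=-\alpha_j\tilde H_j\tilde g_j$ and
$\tilde H_{j+1}=\cU(\tilde H_j,\tilde s_j,\tilde A\tilde s_j)$. The second formula in
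\eqref{eq:bfgs} gives
\[
 \tr(\tilde A^{-1}\tilde H_{j+1}^{-1})
 =\tr(\tilde A^{-1}\tilde H_j^{-1})+1-2\phi_j/\Gamma_j,
\]
so this trace tends to $+\infty$. But it is the sum of the reciprocals of the nonzero
eigenvalues of $H_jA$, and is therefore at most $d/m$.
\end{proof}

\subsection{Convergence Analysis}
An \emph{$\hat\alpha$-run} on $h$ is a finite or infinite sequence of BFGS iterations
that starts at $y_0=0$, uses only Wolfe steps with $\alpha_j\le\hat\alpha$, and takes
$\alpha_j=1$ whenever this is a Wolfe step. The next lemma describes all such runs
that start with a small gradient.

\begin{lemma}[Local stability and superlinear convergence]\label{lem:local}
Fix $d,r,L,\mu,c_1,c_2,\underline\gamma,\bar\gamma$ and $1\le\hat\alpha<\infty$, and put
$\underline m=\min\{1,\underline\gamma\mu\}$. There are $\delta,K,C,N>0$ and
$\theta\in(0,1)$, depending only on these data, with the following property. Let
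$h\in\cF(r,L,\mu)$ satisfy $\norm{\nabla h(0)}\le\delta$, and consider an
$\hat\alpha$-run with $\underline\gamma I\preceq H_0\preceq\bar\gamma I$.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item Every iterate satisfies $H_j\in\cH_K$, $\norm{g_j}\le C\theta^j\norm{g_0}$, and
$\norm{y_j}\le C\norm{g_0}\le r/4$.
\item If the run is infinite, then $y_j$ converges $q$-superlinearly to a stationary
point.
\item If $h(0)<h^\star$, then the run has at most $N$ steps.
\item Let $y_j$ be an iterate with $g_j\ne0$, and let $\alpha$ satisfy
\eqref{eq:armijo}. Suppose that $\alpha\ge1/(c_1\underline m)$, or that
$\alpha\ge1/\underline m$ and \eqref{eq:curv} fails. Then $h(y_j+\alpha p_j)<h^\star$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:local} and has two phases. While the negative
component is small relative to the gradient, the gradient decays geometrically.
Lemma~\ref{lem:monotone}, read backward in time, then bounds the sum of the relative
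negative components, and this keeps $H_j$ bounded. Once the relative negative
component is no longer small, Lemma~\ref{lem:finite} leaves room for only boundedly
many further steps.

We can now state the main result. The constants $r,L,\mu$ are those given by
Lemma~\ref{lem:uniform} for the charts of Assumption~\ref{ass:global}.

\begin{theorem}[Finitely many restarts and global superlinear convergence]\label{thm:global}
Let Assumptions~\ref{ass:global} and~\ref{ass:mb} hold, and run
Algorithm~\ref{alg:main} from any $x_0\in S$. Suppose either that no capped step
occurs, as in~\cite{THYL}, or that $\bar\alpha\ge1/(\underline\gamma\mu)$.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item For every $R>0$, only finitely many restarts occur.
\item Let $\bar\alpha<\infty$ and $K_k\equiv\infty$. There is $R_0>0$, independent of the
run, such that for $R\le R_0$ the iterates either terminate at a critical point of $f$
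or converge to one $q$-superlinearly in Riemannian distance. Moreover, for
$0<\tau<1/2$, an iterate with $\norm{\grad f}\le\tau$ is reached within
$C_R\log(1/\tau)$ steps in total, where $C_R$ is independent of $\tau$ and of the run.
\item Let all $K_k$ be finite. Then, for every $R>0$ and for finite or infinite
$\bar\alpha$, the iterates either terminate at a critical point of $f$ or converge to one
$q$-superlinearly in Riemannian distance.
\end{enumerate}
\end{theorem}
\begin{proof}
All steps decrease $f$, so all iterates lie in $S$. Put $\hat\alpha=\bar\alpha$ if
$\bar\alpha<\infty$, and $\hat\alpha=1/(c_1\underline m)$ otherwise. Take $\delta,K,C,N$
from Lemma~\ref{lem:local} and $a$ from Lemma~\ref{lem:first}.

(1) Let $\delta_R=\min\{\delta,1/L,R/(2C)\}$. Call the $k$th chart \emph{near} if
$\norm{g_{k,0}}\le\delta_R$ and $K_k\ge K$. By Lemma~\ref{lem:first}, at most
$(\bar f-\min f)/(a\delta_R^2)$ charts have $\norm{g_{k,0}}>\delta_R$. So all but
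finitely many charts are near. For a near chart, let $f_k^\star$ be the value $h^\star$
of its pullback. It is a critical value of $f$ on $S$, and (F1) and (F3) give
$|f(x_k)-f_k^\star|\le L^3\norm{g_{k,0}}^2/2$.

Consider a near chart that is not the last. As long as its steps form an
$\hat\alpha$-run, neither restart test is triggered, by Lemma~\ref{lem:local}(1). Hence
there is a first step that does not belong to such a run. If $\bar\alpha=\infty$, that
step has $\alpha>1/(c_1\underline m)$. If $\bar\alpha<\infty$, it is capped, and the
hypothesis gives $\bar\alpha\ge1/\underline m$. In both cases Lemma~\ref{lem:local}(4)
yields
\begin{equation}\label{eq:below}
 f(x_{k+1})<f_k^\star.
\end{equation}
If the chart already starts below $f_k^\star$, Lemma~\ref{lem:first} also gives
\begin{equation}\label{eq:escape}
 f_k^\star-f(x_{k+1})\ge(1+2a/L^3)\bigl(f_k^\star-f(x_k)\bigr).
\end{equation}
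Fix a critical value $v$. By \eqref{eq:below}, all near charts with $f_k^\star=v$, except
possibly the first, start below $v$. By \eqref{eq:escape}, each of these multiplies the
positive gap $v-f$ by at least $1+2a/L^3$. The gap never decreases and is bounded, so
there are finitely many such charts. There are finitely many critical values, and (1)
follows.

(2) Let $R\le r$. If a chart passes its first radius test, then $\norm{y_\ell}<R$, and so
\[
 a\norm{g_0}^2\le h(0)-h(y_\ell)\le R\norm{g_0}+LR^2/2.
\]
Choose $R_0\le r$ so that this inequality forces $\norm{g_0}\le\delta$ whenever
$R\le R_0$. By (1) there is a last chart. Unless the method terminates, this chart
passes its first test and contains an infinite $\bar\alpha$-run.
Lemma~\ref{lem:local}(2) gives $q$-superlinear convergence of the coordinates to a
stationary point. A chart is locally bi-Lipschitz, so the same rate holds in Riemannian
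distance.

Now count the steps taken before $\norm{\grad f}\le\tau$ first holds. A chart with
$\norm{g_{k,0}}>\delta$ contributes at most $\ell$ steps. Any other chart contributes
$O(\log(1/\tau))$ steps, by Lemma~\ref{lem:local}(1). This bounds the total for the
boundedly many charts that are not near, and for the first near chart of each critical
value $v$. Each remaining near chart with $f_k^\star=v$ starts below $v$, so it has at
most $N+1$ steps by Lemma~\ref{lem:local}(3). If the first of them is counted, it has
$\norm{g_{k,0}}\ge\tau/L_0$ and ends with $v-f\ge a\tau^2/L_0^2$. By \eqref{eq:escape},
there are then $O(\log(1/\tau))$ of them. None of the constants depends on the run.

(3) Suppose that the last chart, with index $k$, has infinitely many steps. All of them
are Wolfe steps, and $\norm{y_j}<R$ and $H_j\in\cH_{K_k}$ for every positive multiple $j$
of $\ell$. For these $j$, the shifted charts $G_{x_k}(y_j+\cdot)$ form a uniform family
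centered in $S$. Their pullbacks lie in one class $\cF(r',L',\mu')$ by
Lemma~\ref{lem:uniform}. Lemma~\ref{lem:first}, applied to this family with scale bounds
$1/K_k$ and $K_k$, shows that $g_j\to0$ along these indices. A subsequence of these $y_j$
therefore converges to a stationary point $\bar y$, and $h(y_i)\ge h(\bar y)$ for all $i$.

Apply Lemma~\ref{lem:local} from a late index of this subsequence, with the new class and
scale bounds, the corresponding constant $\underline m'$, and
$\hat\alpha=1/(c_1\underline m')$. The value $h^\star$ is $h(\bar y)$. A first subsequent
step with $\alpha>\hat\alpha$ would end below $h(\bar y)$, by Lemma~\ref{lem:local}(4),
which is impossible. So the remaining iterates form an infinite $\hat\alpha$-run, and
Lemma~\ref{lem:local}(2) applies as before.
\end{proof}

\begin{remark}
Under the hypotheses of~\cite[Theorem 3.11]{THYL}, the pullbacks centered near $x^\star$
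are uniformly strongly convex on a fixed ball and lie in one class $\cF(r,L,\mu)$. That
theorem is thus the positive-definite case of Lemma~\ref{lem:local}(1)--(2). Capped steps
cannot be ignored in a global analysis. If $\bar\alpha<\infty$, a near chart that starts
below its critical value must end with one, by Lemma~\ref{lem:local}(1) and~(3).
\end{remark}

\begin{remark}
Part (3) with $\bar\alpha=\infty$ requires no knowledge of the constants of the problem. In
part (2), the radius $R_0$ comes from a compactness argument and is not explicit. For
$R\le R_0$, charts far from the critical set end at their first test, so long secant
histories are built only near that set. The limit need not be a minimizer, since a run that
starts in a symmetry-invariant subspace can converge to a saddle.
\end{remark}

\section{A counterexample near a nondegenerate saddle}\label{sec:example}
One might expect a small radius to suffice on its own, because a Morse function is nearly
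quadratic near its critical points. The next result shows otherwise. The technique of
prescribing an asymptotically cyclic orbit and interpolating an objective is due to
Powell~\cite{Powell84} and Dai~\cite{Dai02}. Here the objective must in addition be an
arbitrarily small perturbation of one fixed nondegenerate quadratic.

\begin{proposition}\label{prop:example}
Fix $0<c_1<1/2$ and $c_1<c_2<1$. Let $\M=\R^2$ and $G_x(y)=x+y$. There is a coercive Morse
function $f\in C^\infty(\R^2)$ with the following property. For every $R>0$ there are
$\hat\alpha<\infty$, a point $x_0$ with $f(x_0)=0$, and an infinite $\hat\alpha$-run on
$f\circ G_{x_0}$ with $H_0=I$, such that $\sup_j\norm{y_j}<R$ and $\inf_j\norm{g_j}>0$.
\end{proposition}

Thus Theorem~\ref{thm:global}(2) is false for $\bar\alpha=\infty$. Its conclusion also fails
for any fixed $R$ once $\bar\alpha$ is large enough.

\begin{proof}
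\emph{The orbit.} Let $0<\eta\le1/10$ and $\beta_{-1}=1$, and define
\[
 (\beta_j,t_j,\xi_j)=
 \begin{cases}
  (\eta,\;1,\;0),&j=0,\\
  \bigl(\tfrac54,\;5,\;\tfrac{21-4\eta}{5-4\eta}\bigr),&j=1,\\
  \bigl(1,\;3+\tfrac1{8j},\;33-\tfrac1{2j}\bigr),&j\ge2\text{ even},\\
  \bigl(\tfrac54,\;5,\;1-\tfrac1{j-1}\bigr),&j\ge3\text{ odd}.
 \end{cases}
\]
Then $\xi_1\in[4,9/2]$, each $t_j$ lies strictly between $\xi_j$ and $\xi_{j+1}$, and
substitution gives
\begin{equation}\label{eq:orbit}
 \beta_{j+1}(t_{j+1}-\xi_{j+1})=\beta_j(t_j-\xi_{j+1})+t_j.
\end{equation}
Put $\Delta_j=\xi_{j+1}-\xi_j$ and $D_j=\beta_j(t_j-\xi_j)/\beta_{j-1}$. These two numbers
have the same sign.

We construct points $x_j=(\xi_j,w_j)$, vectors $g_j$, and matrices $H_j\succ0$ such that the
second component of $g_j$ is $\xi_j$, and
\begin{equation}\label{eq:orbit-ind}
 \det H_j=1/\beta_{j-1},\qquad -H_jg_j=D_ju_j,\qquad u_j=(1,\sigma_j)
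\end{equation}
for some $\sigma_j$. Start with $x_0=(0,-\eta)$, $g_0=(-\eta,0)$, $H_0=I$, and $\sigma_0=0$.
Given the data at index $j$, let $e_j=-g_j^\top u_j/(t_j-\xi_j)>0$ and set
\[
 s_j=\Delta_ju_j,\qquad z_j=\Delta_j(e_j-\sigma_j,1),\qquad
 x_{j+1}=x_j+s_j,\qquad g_{j+1}=g_j+z_j.
\]
This is a BFGS step with $\alpha_j=\Delta_j/D_j>0$. It has $s_j^\top z_j=e_j\Delta_j^2$ and
$g_{j+1}^\top u_j=e_j(\xi_{j+1}-t_j)$. Hence $g_{j+1}^\top s_j>0$, and \eqref{eq:curv} holds.

The determinant formula gives $\det H_{j+1}=\det H_j\cdot(t_j-\xi_j)/D_j=1/\beta_j$. In
dimension two, this and the secant equation determine the update:
\[
 H_{j+1}=e_j^{-1}\bigl(u_ju_j^\top+\beta_j^{-1}v_jv_j^\top\bigr),\qquad
 v_j=(1,\sigma_j-e_j).
\]
Since $g_{j+1}^\top v_j=-e_jt_j$, we obtain
$-H_{j+1}g_{j+1}=(t_j-\xi_{j+1})u_j+(t_j/\beta_j)v_j$. By \eqref{eq:orbit}, its first
component is $D_{j+1}$. This proves \eqref{eq:orbit-ind} at index $j+1$, and it also gives
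\[
 \sigma_{j+1}-\sigma_j=-\frac{e_jt_j}{\beta_{j+1}(t_{j+1}-\xi_{j+1})},\qquad
 \frac{e_{j+1}}{e_j}
 =\frac{\beta_j(t_j-\xi_{j+1})^2+t_j^2}{\beta_{j+1}(t_{j+1}-\xi_{j+1})^2}.
\]
The last ratio is bounded uniformly in $\eta$ for $j=0$ and is independent of $\eta$ for
$j\ge1$. It tends to $13/20$ along even $j$ and to $67/60$ along odd $j$. The product of these
limits is $871/1200<q^2$, where $q=9/10$. As $e_0=\eta$, we get $e_j=O(\eta q^j)$. Here and
below, implied constants do not depend on $\eta$ or $j$. The step sizes tend to $4/3$ and
$32/5$ along the two parities, so they are bounded for each $\eta$.

\emph{Interpolation.} Prescribe the values $f_0=0$ and $f_{j+1}=f_j+\frac12g_j^\top s_j$, which
satisfy \eqref{eq:armijo}. Summing increments, we find numbers
$\sigma_\ast,w_\ast,f_\ast=O(\eta)$ with
\[
 \sigma_j=\sigma_\ast+O(\eta q^j),\qquad w_j=\sigma_\ast\xi_j+w_\ast+O(\eta q^j),\qquad
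 f_j=f_\ast+O(\eta q^j).
\]
The function $F_\eta(\xi,w)=\xi w+\phi_\eta(\xi)$ has value $f_j$ and gradient $g_j$ at $x_j$
exactly when
\[
 \phi_\eta(\xi_j)=f_j-\xi_jw_j,\qquad
 \phi_\eta'(\xi_j)=e_j(\xi_j-t_j)-\sigma_j\xi_j-w_j.
\]
For $j=0$ both numbers are zero. For $j\ge1$ they differ by $O(\eta q^j)$ from the value and
derivative at $\xi_j$ of the polynomial $f_\ast-w_\ast\xi-\sigma_\ast\xi^2$.

The nodes $\xi_j$, $j\ge1$, lie in $[1/2,33]$ and have disjoint neighborhoods of radii $c/j^2$
for a small constant $c$. Multiply the polynomial by a cutoff that equals one near $[1/2,33]$.
In each neighborhood, add an affine correction times a rescaled bump function. The $j$th
correction has $C^k$ norm $O(\eta q^jj^{2k})$. We obtain an interpolant
$\phi_\eta\in C_c^\infty((1/4,34))$ with $\norm{\phi_\eta}_{C^k}\le C_k\eta$ for every $k$.

For $j\ge1$, the unit trial point $x_j+D_ju_j$ has first coordinate $(1+1/\beta_{j-1})t_{j-1}$.
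For $j\ge2$ this lies in $[6,9]$, and the second coordinate is $O(\eta)$. Add to $\phi_\eta$ a
bump of height $O(\eta)$, supported in $(5,10)$, that makes $F_\eta$ positive at all these
points. This preserves the interpolation and the derivative bounds. Since $f_j\le0$, the unit
step violates \eqref{eq:armijo} for all $j\ge2$.

\emph{Assembly.} Let $f^\circ$ be a smooth coercive Morse function equal to $\xi w$ on
$[-1,1]^2$. One choice is $((\xi+w)/2)^2+W((\xi-w)/2)$, where $W$ is a double well with
$W(b)=-b^2$ on $[-1,1]$. Let $\vartheta\in C_c^\infty((-1,1))$ equal one near zero. With
$\rho_n=200^{-n}$ and $\eta_n=\rho_n^n$, set
\[
 \phi(\xi)=\sum_{n\ge n_0}\rho_n^2\,\phi_{\eta_n}(\xi/\rho_n),\qquad
 f(\xi,w)=f^\circ(\xi,w)+\phi(\xi)\vartheta(w).
\]
The summands have disjoint supports, and the $n$th has $C^k$ norm at most $C_k\rho_n^{n+2-k}$.
So $\phi$ is smooth, and it vanishes for $\xi\le0$. For large $n_0$, the perturbation is supported
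in $[-1,1]^2$ and is so small in $C^2$ that $\nabla^2f$ is invertible there and
$|\phi''|<1-c_2$. Hence $f$ is coercive and Morse.

For large $n$, the points $\rho_nx_j$ built with $\eta=\eta_n$ are BFGS iterates for $f$ with Wolfe
steps, and with the same matrices and step sizes as above. The unit step is never a Wolfe step. For
$j\ge2$ this was arranged above. For $j=0$ it violates \eqref{eq:curv}, because $|\phi''|<1-c_2$. For
$j=1$ the trial point has first coordinate at least $\rho_n/\eta_n\to\infty$, so it violates
\eqref{eq:armijo} by coercivity. The run stays within $34\rho_n$ of its starting point, and its
gradient norms are at least $\rho_n/2$ for $j\ge1$. Choose $n$ with $34\rho_n<R$.
\end{proof}

\section{Conclusion}\label{sec:conc}
For Morse--Bott objectives, the superlinear convergence of chart-restarted BFGS does not depend on
starting near a nondegenerate minimizer. Near a critical point of any index, a run either converges
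superlinearly or falls below the critical level, and it can pass each level only once. A small
radius, or a conditioning test at any radius, turns this alternative into a global theorem. The
results concern full-memory BFGS. We leave open an explicit estimate of $R_0$, and conditions on the
line search under which almost every run converges to a minimizer.

\appendix
\section{Stability argument near a Morse--Bott critical point}\label{app:local}
All constants may depend on the data of Lemma~\ref{lem:local}, but not on $h$ or on the run. Whenever
$y_j\in\Ball_{r/2}$ and $\norm{g_j}\le1/L$, choose a stationary point $\bar y_j$ by (F3) and set
\[
 A_j=\nabla^2h(\bar y_j)\in\cA,\quad \nu_j=\nu(A_j,H_j,g_j),\quad
 m_j=m(A_j,H_j),\quad Q_j=Q(A_j,H_j).
\]
We use the Byrd--Nocedal potential $\Psi(X)=\tr X-\log\det X$~\cite{BN} with the moving reference
matrix $Q_j$. Put $B_j=H_j^{-1}$, $\Psi_j=\Psi(Q_j^{-1/2}B_jQ_j^{-1/2})$, and, for $g_j\ne0$,
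\[
 \Gamma_j=g_j^\top H_jg_j,\qquad b_j=\nu_j/\norm{g_j},\qquad \eta_j=b_j+\norm{g_j}.
\]

\begin{lemma}[One-step estimates]\label{lem:step}
For every finite $K\ge1$ there are positive constants $\varepsilon_K,c_K,C_K,K'$ with the following
properties. Call $j$ \emph{$K$-regular} if $H_j\in\cH_K$, $\norm{y_j}\le r/4$, and
$0<\norm{g_j}\le\varepsilon_K$. At such an index,
\begin{align}
 2(h(y_j)-h^\star)&\le\Gamma_j/m_j+C_K\norm{g_j}^3,\label{eq:upper}\\
 h(y_j)-h^\star&\ge c_K\norm{g_j}^2\qquad\text{if }\eta_j\le\varepsilon_K.\label{eq:lower}
\end{align}
If the run takes a step from a $K$-regular index $j$, then $\alpha_j\ge c_K$, $H_{j+1}\in\cH_{K'}$, and
\begin{gather}
 \norm{s_j}+\norm{g_{j+1}}+\norm{A_{j+1}-A_j}\le C_K\norm{g_j},\qquad
 \norm{z_j-A_js_j}\le C_K\norm{g_j}^2,\label{eq:crude}\\
 \nu_{j+1}\ge\nu_j-C_K\norm{g_j}^2,\qquad 1/m_{j+1}\le1/m_j+C_K\norm{g_j}.\label{eq:mono}
\end{gather}
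If also $\eta_j\le\varepsilon_K$, then
\begin{equation}\label{eq:potential}
 \norm{Q_{j+1}-Q_j}\le C_K\eta_j,\qquad
 \Psi_{j+1}\le\Psi_j-c_K\frac{\norm{(B_j-A_j)s_j}^2}{\norm{s_j}^2}+C_K\eta_j.
\end{equation}
\end{lemma}
\begin{proof}
Implied constants may depend on $K$, and $\varepsilon_K$ is taken as small as needed. Let
$v_\lambda,w_\lambda$ refer to $(A_j,H_j,g_j)$, and put $u=y_j-\bar y_j$. By (F1)--(F3),
\begin{equation}\label{eq:taylor}
 g_j=A_ju+O(\norm{g_j}^2),\qquad 2(h(y_j)-h^\star)=u^\top A_ju+O(\norm{g_j}^3).
\end{equation}
The right side of \eqref{eq:value} is a quadratic form in $g$ with uniformly bounded norm. Hence
\[
 2(h(y_j)-h^\star)=\sum_{\lambda>0}w_\lambda/\lambda-\nu_j^2+O(\norm{g_j}^3),
\]
which gives \eqref{eq:upper}. The kernel component satisfies $v_0^\top B_jv_0=(g_j-A_ju)^\top v_0$, so
$\norm{v_0}=O(\norm{g_j}^2)$. Also $\sum_{\lambda<0}w_\lambda=O(\nu_j^2)$. Thus
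\begin{equation}\label{eq:small}
 \sum_{\lambda\le0}w_\lambda=O(\eta_j^2\norm{g_j}^2).
\end{equation}
Since $\sum_\lambda w_\lambda\ge\norm{g_j}^2/K$ and all eigenvalues are at most $LK$, we obtain
\eqref{eq:lower}.

Now suppose that a step is taken. Then $\norm{s_j}\le\hat\alpha K\norm{g_j}$, so $y_{j+1}\in\Ball_{r/2}$
and $\norm{g_{j+1}}=O(\norm{g_j})$. In particular $A_{j+1}$ is defined, and
$\norm{\bar y_{j+1}-\bar y_j}=O(\norm{g_j})$. Together with (F1), this gives \eqref{eq:crude}. The curvature
condition gives
\[
 (1-c_2)\alpha_j\Gamma_j\le s_j^\top z_j\le L\norm{s_j}^2\le LK\alpha_j^2\Gamma_j.
\]
So $\alpha_j$ and $s_j^\top z_j/\norm{g_j}^2$ are bounded below by positive constants.

The map $\cU$ is smooth on $\{H\succ0,\ s^\top z>0\}$ and is invariant under a common scaling of $s$ and $z$.
After division by $\norm{g_j}$, its arguments lie in a fixed compact subset of this domain. Therefore
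$H_{j+1}$ and $H'=\cU(H_j,s_j,A_js_j)$ lie in a fixed set $\cH_{K'}$, and $\norm{H_{j+1}-H'}=O(\norm{g_j})$.
Lemma~\ref{lem:monotone} gives $\nu(A_j,H',g_j+A_js_j)\ge\nu_j$ and $m(A_j,H')\ge m_j$. Lemma~\ref{lem:lip} and
\eqref{eq:crude} now give \eqref{eq:mono}.

Finally, let $\eta_j\le\varepsilon_K$, and let $\hat s$ be the $E^+$-component of $s_j$. By \eqref{eq:small},
$\norm{s_j-\hat s}=O(\eta_j\norm{s_j})$. As before, $\hat H=\cU(H_j,\hat s,A_j\hat s)$ lies in a fixed compact set
of positive-definite matrices, and $\norm{H_{j+1}-\hat H}=O(\eta_j)$. By Lemma~\ref{lem:monotone}(3),
$Q(A_j,\hat H)=Q_j$ and $A_j\hat s=Q_j\hat s$. Lemma~\ref{lem:lip} gives $\norm{Q_{j+1}-Q_j}=O(\eta_j)$, and so
\[
 \Psi_{j+1}=\Psi(\hat X)+O(\eta_j),\qquad \hat X=Q_j^{-1/2}\hat H^{-1}Q_j^{-1/2}.
\]
Put $X=Q_j^{-1/2}B_jQ_j^{-1/2}$, $e=Q_j^{1/2}\hat s/\norm{Q_j^{1/2}\hat s}$, and $t=e^\top Xe$. Then
$\hat X=X-Xee^\top X/t+ee^\top$ and $\det\hat X=\det X/t$. Consequently
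\[
 \Psi(X)-\Psi(\hat X)=(t-1-\log t)+\norm{Xe-te}^2/t\ge c\norm{Xe-e}^2
\]
for some $c=c(K)>0$, because $t$ lies in a fixed compact subset of $(0,\infty)$. The norm $\norm{Xe-e}$ is
comparable to $\norm{(B_j-A_j)\hat s}/\norm{\hat s}$. Replacing $\hat s$ by $s_j$ changes the square of this bounded
ratio by $O(\eta_j)$. This proves \eqref{eq:potential}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We may assume $g_0\ne0$. The constants are chosen in the order $K$, $\varepsilon$, $N$, $\delta$.

\emph{Step 1: choice of $K$.} The pair $(A_0,H_0)$ ranges over a compact set. So the $Q_0$ are bounded, and there
are $\sigma>0$ and $\bar\Psi$ with $Q_0\succeq2\sigma I$ and $\Psi_0\le\bar\Psi$. The sublevel sets of $\Psi$ are
compact subsets of the positive-definite cone. We can therefore fix $K$ such that
\begin{equation}\label{eq:K}
 \norm{Q_j-Q_0}\le\sigma\ \text{ and }\ \Psi_j\le\bar\Psi+1\quad\Longrightarrow\quad H_j\in\cH_K.
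\end{equation}
Below, $C_1,C_2,C_3$, and $\theta$ depend on $K$ but not on $\varepsilon$ or $\delta$.

\emph{Step 2: the phase $b_j\le\varepsilon$.} Let $\varepsilon\le\varepsilon_K/2$. Suppose that the run has at least
$n\ge1$ steps, and that every $j<n$ is $K$-regular with $b_j\le\varepsilon$ and $\norm{g_j}\le\varepsilon$. By
\eqref{eq:upper} and \eqref{eq:lower}, $h(y_j)-h^\star$ is comparable to $\norm{g_j}^2$ for $j<n$. The Armijo condition
and $\alpha_j\ge c_K$ then give $h(y_{j+1})-h^\star\le\theta^2(h(y_j)-h^\star)$ with $\theta\in(0,1)$. Using
\eqref{eq:crude} for the last index and for the step lengths, we get
\begin{equation}\label{eq:decay}
 \norm{g_j}\le C_1\theta^{j-i}\norm{g_i}\quad(0\le i\le j\le n),\qquad \norm{y_n}\le C_1\norm{g_0}.
\end{equation}
By \eqref{eq:mono}, $\nu_i\le\nu_{n-1}+C_K\sum_{j=i}^{n-2}\norm{g_j}^2$ for $i<n$. Dividing by $\norm{g_i}$ gives
\begin{equation}\label{eq:backward}
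 b_i\le C_2\bigl(\varepsilon\theta^{n-1-i}+\norm{g_i}\bigr),\qquad
 \sum_{i<n}\eta_i\le C_3(\varepsilon+\delta).
\end{equation}

Fix $\varepsilon$ so small that $2C_KC_3\varepsilon\le\min\{\sigma,1\}$. Require $\delta\le\varepsilon$ and
$C_1\delta\le\min\{\varepsilon,r/8\}$. Summing \eqref{eq:potential} and using \eqref{eq:K} shows that $H_n\in\cH_K$. Also
$\norm{g_n}\le\varepsilon$ and $\norm{y_n}\le r/8$. So $n$ is $K$-regular unless $g_n=0$, in which case the run ends. By
induction, \eqref{eq:decay} and $H_n\in\cH_K$ hold up to and including the first index $n$ with $b_n>\varepsilon$, or along
the whole run if there is no such index.

\emph{Step 3: the remaining steps.} We claim that there is an integer $N$ such that no $\hat\alpha$-run on a function in
$\cF(r,L,\mu)$ takes $N$ steps after a $K$-regular index $n$ with
\[
 b_n\ge\varepsilon,\qquad \norm{y_n}\le r/8,\qquad \norm{g_n}\le1/N.
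\]
Otherwise there is such a run for every integer $N$. Renumber each of them so that $n=0$, and let $N\to\infty$. Fix $i$ and
apply Lemma~\ref{lem:step} repeatedly, with $K,K',(K')',\ldots$ in turn. For all large $N$, the matrix $H_i$ lies in a fixed
compact set of positive-definite matrices, and $\alpha_i$ lies in a fixed compact subset of $(0,\infty)$. Moreover
$g_i/\norm{g_0}$ is bounded and $A_i-A_0\to0$.

Along a diagonal subsequence,
\[
 A_0\to A\in\cA,\qquad H_i\to H_i^\infty,\qquad \alpha_i\to\alpha_i^\infty,\qquad g_i/\norm{g_0}\to g_i^\infty
\]
for all $i$. By \eqref{eq:taylor} and the boundedness of $(y_0-\bar y_0)/\norm{g_0}$, we have $g_0^\infty\in\range A$. By
\eqref{eq:mono} and Lemma~\ref{lem:lip}, $\nu(A,H_i^\infty,g_i^\infty)\ge\varepsilon$, so no $g_i^\infty$ vanishes. For fixed $i$,
\[
 z_i=A_is_i+O(\norm{g_0}^2),\qquad
 h(y_{i+1})-h(y_i)=g_i^\top s_i+\tfrac12s_i^\top A_is_i+O(\norm{g_0}^3).
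\]
Hence $g_{i+1}^\infty=g_i^\infty+As_i^\infty$, where $s_i^\infty=-\alpha_i^\infty H_i^\infty g_i^\infty$. The Wolfe conditions,
divided by $\norm{g_0}^2$, become \eqref{eq:quadwolfe} in the limit. In particular $(s_i^\infty)^\top As_i^\infty>0$, so the updates
also pass to the limit. The resulting infinite sequence contradicts Lemma~\ref{lem:finite}, and the claim is proved.

Require now that $C_1\delta\le1/N$. Then fewer than $N$ steps follow the first index with $b_n>\varepsilon$. After reducing
$\delta$ again, Lemma~\ref{lem:step} applies to each of these steps in turn. This extends the bounds of Step~2 to the whole run,
with larger constants $K$ and $C$, and proves (1). If $h(0)<h^\star$, then $b_0>\varepsilon$ by \eqref{eq:lower}. This proves (3).

\emph{Step 4: the rate.} If the run is infinite, Step~3 shows that $b_j\le\varepsilon$ for all $j$. By \eqref{eq:backward},
$\sum_j\eta_j<\infty$. Since $\Psi\ge d$, summing \eqref{eq:potential} gives the Dennis--Mor\'e type condition
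$(B_j-A_j)s_j=o(\norm{s_j})$; compare~\cite{DM}. As $B_jp_j=-g_j$, this says that $g_j+A_jp_j=o(\norm{g_j})$. Taylor's formula
yields
\[
 \nabla h(y_j+p_j)=o(\norm{g_j}),\qquad h(y_j+p_j)-h(y_j)=-\tfrac12\Gamma_j+o(\Gamma_j).
\]
Because $c_1<1/2$, the unit step is a Wolfe step for all large $j$, and it is then taken. Thus $\norm{g_{j+1}}=o(\norm{g_j})$. By
\eqref{eq:crude} and \eqref{eq:decay}, the iterates converge to a stationary point $y^\star$, and
\[
 \norm{g_j}/L\le\norm{y_j-y^\star}\le\sum_{i\ge j}\norm{s_i}\le\frac{C_KC_1}{1-\theta}\norm{g_j}.
\]
This proves (2).

\emph{Step 5: long steps.} Apply Lemma~\ref{lem:step} with the final value of $K$, reducing $\delta$ so that every iterate with
nonzero gradient is $K$-regular. Ostrowski's theorem gives $m_0\ge\underline m$. By \eqref{eq:mono} and (1),
$1/m_j\le1/\underline m+O(\delta)$. So \eqref{eq:upper} gives
\begin{equation}\label{eq:gap}
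 h(y_j)-h^\star\le\Bigl(\frac1{2\underline m}+O(\delta)\Bigr)\Gamma_j.
\end{equation}
If $\alpha\ge1/(c_1\underline m)$, the Armijo condition decreases $h$ by at least $\Gamma_j/\underline m$. Otherwise
$1/\underline m\le\alpha<1/(c_1\underline m)$ and \eqref{eq:curv} fails. For small $\delta$ this step stays in $\Ball_r$, and the
trapezoidal rule gives
\[
 h(y_j+\alpha p_j)-h(y_j)
 =\frac\alpha2\bigl(g_j+\nabla h(y_j+\alpha p_j)\bigr)^\top p_j+O(\norm{g_j}^3)
 \le-\Bigl(\frac{1+c_2}{2\underline m}-O(\delta)\Bigr)\Gamma_j.
\]
In both cases the decrease exceeds the right side of \eqref{eq:gap} when $\delta$ is small. This proves (4).
\end{proof}

\end{document}
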